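# Counting Nash Equilibria of the OSNR Game with Capacity Constraint in Optical Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan and Pavel showed that the optical signal-to-noise ratio (OSNR) game on an $m$-channel link with capacity constraint has a unique inner Nash equilibrium (NE) under the crosstalk condition $\lambda_i>(m-1)\Gamma_{ij}$ and further conditions on prices and preferences. This paper determines how many equilibria can appear when $m-1$ is lowered to $m-1-k$ and prices and preferences are arbitrary. Let $k\ge1$ and $m\ge 2k+3$. The largest possible number of inner equilibria is exactly $2k+1$. The largest possible number of all equilibria, including those that leave some channels off, lies between $2^k+1$ and $O(k^5 2^k)$, independently of $m$. The lower bound is realized with equal prices on a link of $k$ spans with specially chosen gain and noise spectra. On this link, $2^{k-1}$ equilibria are locally attracting for the relaxed parallel update algorithm with any step size up to $1/2$.**

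***Index Terms*—OSNR, capacity constraint, Nash game, multiple equilibria, iterative control algorithms.**

## I. INTRODUCTION

Noncooperative games provide decentralized methods for setting channel powers in wavelength-division multiplexed links. Each channel weighs its own OSNR against a price, and the link is meant to settle at a Nash equilibrium (NE). For the operating point to be predictable, the game should have one equilibrium, or at worst a few.

The basic OSNR game of Pavel [2] has a unique NE under a diagonal dominance condition (see also [3]). Pan and Pavel [1] added a barrier term that keeps the total launched power below the link capacity. They proved uniqueness of the inner NE under three inequalities. The first is $\lambda_i>(m-1)\Gamma_{ij}$, where $\Gamma_{ij}$ is the crosstalk from channel $j$ to channel $i$ and $\lambda_i$ is a utility parameter. The other two restrict preferences and prices. They also introduced a relaxed parallel update algorithm (r-PUA). Related work treats gradient algorithms [4], multi-link topologies [5] and efficiency [6]; see the monograph [7]. These works give sufficient conditions for good behavior. We are not aware of an earlier count of the equilibria when such conditions fail.

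The factor $m-1$ grows as channels are added, so it is natural to ask how much of it can be given up. We replace it by $m-1-k$ and place no condition on prices or preferences. For $m\ge2k+3$, we show that each unit removed from the factor adds exactly two to the worst-case number of inner equilibria. Each unit also doubles the worst-case number of all equilibria, up to an overall factor polynomial in $k$. The same construction shows that the diagonal dominance condition of [2] allows $2^{m-2}+1$ equilibria once the barrier is present.

The construction draws on earlier ideas. Murty [8] gave parametric linear programs with exponentially long solution paths, and von Stengel [9] gave related rank-one bimatrix games with exponentially many equilibria. Mairal and Yu [10] lengthened the Lasso path by adding one variable at a time, and our induction follows that pattern. The link between repeated folding and a parabola appears in Yarotsky [11]. In the OSNR game the coupling must be nonnegative, small and generated by an amplifier chain, and the path must meet the total power equation exponentially often. The upper bound needs a separate argument, since there are $2^m$ candidate sets of active channels.

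The paper is organized as follows. Section II recalls the link model and the game. Section III states the bounds, and Section IV discusses their consequences and scope. Section V treats r-PUA, and Section VI concludes. The longer proofs are in the Appendix.

## II. BACKGROUND: LINK MODEL AND OSNR GAME

We use the model of [1]. A link has $N$ spans, $m$ channels and capacity $P_0>0$. Channel $i$ has amplifier gain $G_i>0$, input noise $n_{0,i}>0$, and noise $ASE_{r,i}>0$ generated in amplifier $r$. The system matrix is

$$\Gamma_{ij}=\sum_{r=1}^N\frac{G_j^r}{G_i^r}\,\frac{ASE_{r,i}}{P_0}. \tag{1}$$

Channel $i$ chooses a power $p_i\ge0$, subject to $\bar p:=\sum_jp_j<P_0$, to minimize

$$J_i=\alpha_ip_i+\frac1{P_0-\bar p}-\beta_i\ln\Big(1+\frac{\lambda_ip_i}{n_{0,i}+\sum_{j\ne i}\Gamma_{ij}p_j}\Big), \tag{2}$$

where $\alpha_i,\beta_i,\lambda_i>0$. The *support* of an NE is the set of channels with $p_i>0$. The NE is *inner* if its support contains every channel.

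For an integer $0\le k\le m-2$, we say that the game has *slack* $k$ if

$$\lambda_i>(m-1-k)\,\Gamma_{ij},\qquad\forall j\ne i. \tag{3}$$

Slack $0$ is condition (9) of [1]. Define

$$C_{ij}=\frac{\Gamma_{ij}}{\lambda_i}\ (j\neq i),\quad C_{ii}=0,\quad \nu_i=\frac{n_{0,i}}{\lambda_i},\quad y_i(t)=\frac{\beta_i}{\alpha_i+t}.$$

Then (3) reads $C_{ij}<\kappa:=1/(m-1-k)$. We write $v^+$ and $v^-$ for the positive and negative parts of a vector, $\|v\|$ for its $\ell_1$ norm, and $C_S$ for a principal submatrix.

*Lemma 1:* A vector $\mathbf p$ is an NE if and only if, for some $t>0$,

$$\mathbf p=[\,\mathbf y(t)-\boldsymbol\nu-C\mathbf p\,]^+ \tag{4}$$

and $\bar p+t^{-1/2}=P_0$.

*Proof:* The cost $J_i$ is strictly convex in $p_i$. With $t=(P_0-\bar p)^{-2}$, its derivative is $\alpha_i+t-\beta_i/(p_i+\nu_i+(C\mathbf p)_i)$. Thus (4) is the optimality condition on $p_i\ge0$. ■

If all row sums of $C$ are below one, the right side of (4) is a contraction in the maximum norm. Then (4) has a unique solution $\mathbf p(t)$, continuous in $t$ and in the data. In that case the NE correspond one-to-one to the zeros of

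$$F=\bar p(t)+t^{-1/2}-P_0. \tag{5}$$

*Lemma 2:* Let $G_i>0$, and let $f_i(G)=\sum_{r=1}^Na_{ir}G^r$ with all $a_{ir}>0$. For any $P_0$ and $\lambda_i$, there is an $N$-span link with $C_{ij}=f_i(G_j)$ for all $j\ne i$.

*Proof:* Take $ASE_{r,i}=\lambda_iP_0G_i^ra_{ir}$ in (1). ■

Our examples are first built with some gains and coefficients equal to zero. These are then made slightly positive, so that Lemma 2 applies. Both examples use the constants

$$L=m-k,\qquad a=\frac{L+1}{L^2},$$

which satisfy $a<\kappa=1/(L-1)$ and $1-La=-1/L$.

## III. NUMBER OF NE SOLUTIONS

### A. Inner NE Solutions

The first lemma bounds the number of NE with a fixed support. It is an instance of the variation-diminishing property of the Cauchy kernel [12].

*Lemma 3:* Suppose that $I+C_S$ is invertible and that $\mathbf w=(I+C_S^T)^{-1}\mathbf 1$ has at most $q$ negative entries. Then at most $2q+1$ NE have support $S$.

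The second lemma shows that solutions of (4) depend stably on the data.

*Lemma 4:* Let the game have slack $k$, with $m\ge2k+3$, and put $\Lambda=4/(2-\kappa m)$. For every vector $\mathbf d$ and every diagonal matrix $\Theta$ with entries in $[0,1]$,

$$\|\mathbf d\|\le\Lambda\,\|(I+\Theta C)\mathbf d\|.$$

Moreover $4\le\Lambda\le4(k+2)$, and $\Lambda\le8$ if $m\ge3k+3$.

*Theorem 1:* Let $k\ge1$ and $m\ge2k+3$. A game with slack $k$ has at most $2k+1$ NE with any given support. There is a game with slack $k$ on a single-span link that has exactly $2k+1$ inner NE.

*Proof:* See Appendix.

### B. Upper Bound for All NE Solutions

*Theorem 2:* Let $k\ge1$ and $m\ge2k+3$. A game with slack $k$ has $O(k^52^k)$ NE. If $m\ge3k+3$, it has $O(k^32^k)$ NE. The implied constants are absolute.

*Proof:* See Appendix.

The proof starts from the following observation. Between two equilibria, all but at most $k$ channels raise their power as the total power rises. The exceptional channels may change from one pair of equilibria to another. We show that the equilibria split into polynomially many blocks, in each of which only $k+1$ channels are ever off.

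### C. A Matching Construction

*Theorem 3:* Let $1\le k\le m-2$. There is a game on a $k$-span link, with all $\alpha_i=1$, that satisfies

$$\lambda_i>(m-1-k)\sum_{j\ne i}\Gamma_{ij},\qquad\forall i, \tag{6}$$

and has at least $2^k+1$ NE.

*Proof:* See Appendix.

Condition (6) is stronger than slack $k$, since it bounds the total crosstalk received by a channel.

The example has three kinds of channels. One *hub* disturbs each of $L$ *ballast* channels with weight $a$. Since $La>1$, a rise in the hub power lowers the total power. We tune this effect to cancel the linear part of $F$, which exposes the curvature of the barrier. The remaining $k-1$ channels fold the resulting parabola, as described next.

Fix $0<\delta<1/L^2$ and put $\omega(G)=1-LaG$. For $0\le n\le k-1$, a *folding system of order $n$* consists of:

- gains $G_1,\dots,G_n>0$ with $\sum_jG_j<\delta$;
- polynomials $f_1,\dots,f_n$ with nonnegative coefficients and $f_j(1)<\delta$, containing only powers $G^r$ with $k-n<r\le k$;
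- affine functions $\ell_1,\dots,\ell_n$ of a real variable $\xi$, with positive slopes, and one further affine function $\ell$.

Since $f_j(G_i)\le\delta G_i$, the equations

$$v_j=\Big[\ell_j(\xi)-\sum_{i\ne j}f_j(G_i)v_i\Big]^+,\qquad j=1,\dots,n,$$

define a contraction and have a unique solution $\mathbf v(\xi)$. The *output* of the system is

$$E(\xi)=\sum_j\omega(G_j)v_j(\xi)+\ell(\xi)-\xi^2.$$

*Lemma 5:* For each $0\le n\le k-1$, there is a folding system of order $n$ whose output has the strict signs $-,+,-,\dots,+,-$ at $2^{n+1}+1$ increasing points.

## IV. DISCUSSION

### A. How Far the Crosstalk Condition Can Be Weakened

*Corollary 1:* Fix $0<\epsilon<1/2$. Under the condition $\lambda_i>(1-\epsilon)(m-1)\Gamma_{ij}$ for all $j\ne i$, the largest possible number of NE is $2^{\epsilon m+O(\log m)}$ as $m\to\infty$.

*Proof:* Use Theorem 3 with $k=\lfloor\epsilon(m-1)\rfloor$ and Theorem 2 with $k=\lceil\epsilon(m-1)\rceil$. ■

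*Corollary 2:* Let $m\ge3$. Under the condition $\lambda_i>\sum_{j\ne i}\Gamma_{ij}$ of [2], the largest possible number of NE of the game (2) lies between $2^{m-2}+1$ and $(2m+1)2^m$.

*Proof:* The lower bound is Theorem 3 with $k=m-2$. Diagonal dominance makes every $I+C_S$ invertible, so Lemma 3 with $q=m$ gives the upper bound. ■

*Remark 1:* Slack $0$ leaves at most one NE, whatever the prices and preferences. Indeed, let $\Delta=\mathbf p-\mathbf p^0$ be the difference of two NE with $t\ge t_0$. Lemma 1 gives $\|\Delta^+\|\ge\|\Delta^-\|$ and $\Delta^+\le C\Delta^-$. All column sums of $C$ are below one, so $\Delta=0$. Condition (10) of [1] also forces the column sums below one. Our examples therefore violate both (9) and (10) of [1], as they must.

### B. Scope of the Bounds

*Remark 2:* The upper bounds hold for arbitrary nonnegative matrices $\Gamma$. In that generality, the restriction $m\ge2k+3$ is nearly the best possible. For $m=2k\ge4$, split identical channels into two halves, with $C_{ij}=1/k$ across the halves and $C_{ij}=0$ within them. This game has slack $k$. Moving equal small amounts of power from one half to the other preserves $\bar p$ and $(I+C)\mathbf p$. Hence an inner NE belongs to a continuum of NE.

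*Remark 3:* For $m\ge2k+3$, a number of NE exponential in $k$ requires $\Omega(k)$ spans. Write $C_{ij}=f_i(G_j)$ as in Lemma 2, and put $Z_r=\sum_jG_j^rp_j$. Every channel, except possibly one of maximal gain, has $f_i(G_i)<\kappa<1$. By (4), such a channel is on exactly when

$$\beta_i>(\alpha_i+t)\Big(\nu_i+\sum_ra_{ir}Z_r\Big).$$

This is an open half-space in the $2N+1$ variables $t,Z_r,tZ_r$. By the standard count of regions cut out by hyperplanes, each block in the proof of Theorem 2 contains at most $2\sum_{l\le2N+1}\binom{k+1}{l}$ supports. This number is $2^{o(k)}$ when $N=o(k)$.

*Remark 4:* Assumption (A.i.1) of [1] restricts attention to inner equilibria, and Theorem 1 gives the exact answer in that setting. The exponential count comes from equilibria that leave some channels off. The examples are worst cases of the model (1), with widely spread gains and closely spaced equilibria. We make no claim that they are typical of installed links.

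## V. CONSEQUENCES FOR ITERATIVE ALGORITHMS

Let $\mathrm{BR}_i(\mathbf p_{-i})$ be the best response of channel $i$. The r-PUA of [1] is the update

$$p_i\leftarrow(1-\mu)p_i+\mu\,\mathrm{BR}_i(\mathbf p_{-i}),\qquad\forall i,$$

with suggested step size $\mu=1/m$. Multiple equilibria would matter less if all but one of them were unstable. The next result shows that this need not be so.

*Theorem 4:* The game in Theorem 3 can be chosen so that at least $2^{k-1}$ of its NE are locally exponentially stable under r-PUA for every $0<\mu\le1/2$.

*Proof:* See Appendix.

Thus, for $k\ge2$, the limit of r-PUA on this link depends on the initial powers, and reducing the step size does not remove the dependence.

## VI. CONCLUSIONS

We counted the equilibria of the capacity-constrained OSNR game when the factor $m-1$ in its crosstalk condition is lowered by $k$. For $m\ge2k+3$, the worst case has exactly $2k+1$ inner equilibria and $2^{k+O(\log k)}$ equilibria in total. Exponentially many of them can attract r-PUA. The polynomial factor between Theorems 2 and 3 remains open, as does the count for links with a prescribed bound on the gain ripple.

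## APPENDIX

### 1) Proof of Lemma 3

An NE with support $S$ satisfies $\mathbf p_S=(I+C_S)^{-1}(\mathbf y_S(t)-\boldsymbol\nu_S)$, so it is determined by $t$. Moreover $t$ is a zero of

$$F_S(t)=t^{-1/2}+\sum_{i\in S}\frac{w_i\beta_i}{\alpha_i+t}+\text{const}.$$

Suppose that $F_S$ has distinct positive zeros $t_1,\dots,t_{2q+2}$. Expand in partial fractions

$$\phi(s):=\frac{\prod_{i:\,w_i<0}(s-\alpha_i)^2}{\prod_l(s+t_l)}=\sum_l\frac{\eta_l}{s+t_l}.$$

Since $\phi(s)=O(s^{-2})$ at infinity, $\sum_l\eta_l=0$. Using $t^{-1/2}=\frac1\pi\int_0^\infty\frac{s^{-1/2}}{s+t}\,ds$, we obtain

$$0=\sum_l\eta_lF_S(t_l)=\frac1\pi\int_0^\infty\phi(s)s^{-1/2}ds+\sum_{i\in S}w_i\beta_i\phi(\alpha_i).$$

The integral is positive. Every term of the last sum is nonnegative, because $\phi(\alpha_i)=0$ when $w_i<0$. This is a contradiction. ■

### 2) Proof of Lemma 4

The hypothesis gives $\kappa m<2$. Put $\boldsymbol\eta=(I+\Theta C)\mathbf d$, and let $\mathbf d$ have $n_+$ positive and $n_-$ negative entries. Summing over each kind of entry gives

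$$\|\mathbf d^+\|\le\|\boldsymbol\eta\|+\kappa n_+\|\mathbf d^-\|,\qquad\|\mathbf d^-\|\le\|\boldsymbol\eta\|+\kappa n_-\|\mathbf d^+\|.$$

Substituting each inequality into the other and adding,

$$(1-\kappa^2n_+n_-)\|\mathbf d\|\le(2+\kappa m)\|\boldsymbol\eta\|.$$

Since $n_+n_-\le m^2/4$, the inequality of the lemma follows. The bounds on $\Lambda$ follow from $\Lambda=4+4(k+1)/(m-2k-2)$. ■

### 3) Proof of Theorem 1

*Upper bound.* Lemma 4, with $\Theta$ the indicator of $S$, shows that $I+C_S$ is invertible. The vector $\mathbf w$ of Lemma 3 satisfies $w_j=1-\sum_{i\in S}C_{ij}w_i$. Suppose that it has $n_+$ positive and $n_-\ge1$ negative entries. Let $W_\pm=\max_jw_j^\pm$. Then

$$W_+\le1+\kappa n_-W_-,\qquad W_-\le\kappa n_+W_+-1.$$

Hence $(1-\kappa^2n_+n_-)W_-\le\kappa n_+-1$. The left side is positive, so $n_+>m-1-k$ and $n_-\le k$. Lemma 3 now applies with $q=k$.

*Example.* We use a rational interpolant of the square root, of the kind introduced by Newman [13]. For $s_1,\dots,s_{2k+1}$ near $1$, write

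$$\prod_l(s+s_l)=A(s^2)+sB(s^2),$$

where $A$ and $B$ have degree $k$. Then

$$t^{-1/2}-\frac{B(t)}{A(t)}=\frac{\prod_l(s_l-\sqrt t)}{\sqrt t\,A(t)}. \tag{A.1}$$

When all $s_l=1$, the value of $B/A$ at $t=-\tan^2\varphi$ is $\tan((2k+1)\varphi)/\tan\varphi$. So $B/A$ has $k$ simple negative poles, at $\varphi=(2j-1)\pi/(4k+2)$ for $j=1,\dots,k$, with positive residues. By continuity, for all $s_l$ near $1$,

$$\frac{B(t)}{A(t)}=\text{const}+\sum_{j=1}^k\frac{b_j}{\alpha_j+t},$$

where $\alpha_j,b_j>0$ depend continuously on the $s_l$.

Give channel $j\le k$ gain $1$, polynomial $f_j=0$, price $\alpha_j$ and $\nu_j=y_j(1)-\delta$, where $\delta>0$ is small. Put $\beta_1=L(b_1+L)$, and $\beta_j=Lb_j$ for $2\le j\le k$. Give each of the other $L$ channels gain $0$, polynomial $aG$, price $\alpha_1$, $\beta_i=1$ and $\nu_i=y_i(1)/2$.

The solution of $(I+C)\mathbf p=\mathbf y(t)-\boldsymbol\nu$ is

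$$p_j=y_j(t)-\nu_j\quad(j\le k),\qquad p_i=y_i(t)-\nu_i-a\sum_{j\le k}p_j\quad(i>k).$$

For small fixed $\delta$, all $\nu_i$ are positive, and all powers are positive on a compact interval $T$ around $t=1$. This holds uniformly for $s_l$ near $1$. Choose distinct $s_l$ with every $s_l^2$ in the interior of $T$. Since $1-La=-1/L$,

$$\bar p=\text{const}-\sum_j\frac{b_j}{\alpha_j+t}.$$

Let $P_0$ be the value of $\bar p+t^{-1/2}$ at $t=s_1^2$, which is positive. Then $\bar p+t^{-1/2}-P_0$ equals (A.1), and so changes sign $2k+1$ times in $T$.

Now make the zero gains and zero linear coefficients slightly positive. The matrix $I+C$ remains invertible. The positivity of the powers, the sign changes and the bounds $C_{ij}<\kappa$ all persist. Lemmas 1 and 2 give a single-span link with at least $2k+1$ inner NE, and by the upper bound there are no more. ■

### 4) Proof of Theorem 2

Put $K=k+1$, so that $\kappa m=1+K\kappa<2$. By Theorem 1 there are finitely many NE, and we may assume that there are at least two. Two solutions of (4) with the same $t$ have a difference $\mathbf d$ satisfying $(I+\Theta C)\mathbf d=0$ for some $\Theta$ as in Lemma 4. Hence distinct NE have distinct values of $t$. Let $\mathbf p^0$ be the NE with the smallest value, $t_0$.

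*Step 1: Differences of equilibria.* Put $\mathbf q=\mathbf y(t_0)-\boldsymbol\nu-C\mathbf p^0$, so that $\mathbf p^0=\mathbf q^+$. For $\tau>0$ define

$$e_i(\tau)=y_i(t_0)-y_i(t_0+\tau)=\frac{y_i(t_0)\,\tau}{\alpha_i+t_0+\tau},\qquad h_i(\tau)=q_i^-+e_i(\tau).$$

Each $h_i$ is positive and increasing, and $h_i/\tau$ is decreasing.

Let $\mathbf p$ be any other NE, with $t=t_0+\tau$. Put

$$\Delta=\mathbf p-\mathbf p^0,\qquad\mathbf z=-C\Delta,\qquad D=\|\Delta^-\|.$$

By Lemma 1, $\sum_i\Delta_i>0$ and

$$\Delta_i=\max(-p_i^0,\ z_i-h_i),\qquad\Delta_i^+=[z_i-h_i]^+. \tag{A.2}$$

We have $z_i\le\kappa D-(C\Delta^+)_i$, and so $\Delta_i^+\le\kappa D$. Therefore

$$D<\|\Delta^+\|\le m\kappa D.$$

It follows that $D>0$, that $0\le(C\Delta^+)_i\le2\kappa D$, and that $|z_i|\le2\kappa D$. It also follows that

$$\sum_i(\kappa D-\Delta_i^+)<(m\kappa-1)D=K\kappa D, \tag{A.3}$$

where every term of the sum is nonnegative.

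Let $c_j=\sum_iC_{ij}$, so that $c_j<2$. By (A.2),

$$\kappa D-\Delta_i^+\ge\min\big(\kappa D,(C\Delta^+)_i\big)\ge\tfrac12(C\Delta^+)_i.$$

Thus (A.3) gives $\sum_jc_j\Delta_j^+<2K\kappa D$. It also gives $\sum_jc_j(\kappa D-\Delta_j^+)<2K\kappa D$. Adding these,

$$\sum_jc_j<4K. \tag{A.4}$$

*Step 2: An explicit scale for $D$.* Define $r_i(\tau)=\min(p_i^0,h_i)=\min(p_i^0,e_i)$. The two expressions agree because $p_i^0=0$ whenever $q_i^->0$. By (A.2), $\Delta_i=-r_i+\theta_iz_i$ for some $\theta_i\in[0,1]$. Summing over $i$ gives the first inequality below, and Lemma 4 gives the second:

$$\sum_ir_i<2D,\qquad D\le\Lambda\sum_ir_i. \tag{A.5}$$

We claim that there is a set $H$ of at most $129K$ channels, independent of $\mathbf p$, such that $R=\sum_{j\in H}r_j$ satisfies

$$R/2\le D\le2\Lambda R. \tag{A.6}$$

The left inequality holds for every $H$, by (A.5). If $m\le129K$, take all channels. Otherwise $K\kappa<1/128$, and we take $H=\{j:c_j>1/2\}$. Then $|H|<8K$ by (A.4). Since $\Delta^+\le C\Delta^-$,

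$$D<\sum_jc_j\Delta_j^-\le\frac D2+2\sum_{j\in H}\Delta_j^-.$$

Using $\Delta_j^-\le r_j+2\kappa D$, we get $R>D/4-16K\kappa D>D/8$. Since $\Lambda\ge4$, this proves (A.6).

Next put

$$\hat R(\tau)=\sum_{j\in H}\min\Big(p_j^0,\ \frac{y_j(t_0)\,\tau}{\alpha_j+t_0}\Big).$$

Because $p_j^0\le y_j(t_0)$, we have $\hat R/2\le R\le\hat R$. On each of at most $|H|+1$ intervals, $\hat R=\gamma_0+\gamma_1\tau$ with $\gamma_0,\gamma_1\ge0$. Cut each interval at the point where $\gamma_0=\gamma_1\tau$, if there is one, and define

$$\rho(\tau)=4\Lambda\max(\gamma_0,\gamma_1\tau).$$

We obtain at most $260K$ intervals. On each of them, $\rho$ is either constant or proportional to $\tau$. By (A.6), every NE other than $\mathbf p^0$ satisfies

$$\frac{\rho}{16\Lambda}\le D\le\rho. \tag{A.7}$$

*Step 3: Blocks of equilibria.* Fix one interval. For each NE in it, put $\hat\Delta=\Delta/\rho$, $\hat{\mathbf z}=\mathbf z/\rho$, and

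$$g_i(\zeta)=\max(-p_i^0/\rho,\ \zeta-h_i/\rho).$$

Then $\hat\Delta_i=g_i(\hat z_i)$ and $|\hat z_i|\le2\kappa$.

Order these NE by increasing $\tau$ if $\rho$ is constant, and by decreasing $\tau$ otherwise. In this order, all the quantities $p_i^0/\rho$ and $h_i/\rho$ are nondecreasing. Hence every function $g_i$ is pointwise nonincreasing along the order. Define

$$U=-\sum_i\big(g_i(-2\kappa)+g_i(2\kappa)\big).$$

Each $g_i$ is convex, nondecreasing and 1-Lipschitz, so

$$2g_i(0)\le g_i(-2\kappa)+g_i(2\kappa)\le2g_i(0)+2\kappa.$$

Also $-\sum_ig_i(0)=\sum_ir_i/\rho$ lies in $[0,2]$, by (A.5) and (A.7). Thus $U\in[-4,4]$.

Put $\eta_0=1/(16\Lambda^2(K+1))$, and divide $[-4,4]$ into $\lceil8/\eta_0\rceil$ pieces of length at most $\eta_0$. A *block* consists of the NE in the interval whose values of $U$ lie in one piece.

Let $\mathbf p$ be the last member of a block and $\mathbf p'$ any member. Primes denote quantities belonging to $\mathbf p'$. The function $g_i'-g_i$ is nonnegative. It is also monotone in $\zeta$, since each of the two functions has slope $0$ followed by slope $1$. On $[-2\kappa,2\kappa]$ it is therefore bounded by the sum of its endpoint values. Hence the numbers $\eta_i=g_i'(\hat z_i')-g_i(\hat z_i')$ satisfy

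$$\|\boldsymbol\eta\|\le U-U'\le\eta_0.$$

For some $\Theta$ as in Lemma 4, we have $(I+\Theta C)(\hat\Delta'-\hat\Delta)=\boldsymbol\eta$. Consequently $\|\hat\Delta'-\hat\Delta\|\le\Lambda\eta_0$, and

$$|\hat z_i'-\hat z_i|\le\kappa\Lambda\eta_0,\qquad\forall i.$$

Suppose that $p_i'=0$. Then $\Delta_i'\le0$, so $\hat z_i'\le h_i'/\rho'\le h_i/\rho$. By (A.2) and (A.7),

$$\Delta_i^+\le\rho\,\kappa\Lambda\eta_0\le\frac{\kappa D}{K+1}.$$

Thus a channel that is off in any member of the block contributes at least $\kappa DK/(K+1)$ to the sum (A.3) for $\mathbf p$. There are at most $K$ such channels, so the block contains at most $2^K$ supports.

*Step 4: Counting.* By Theorem 1, the number of NE is at most

$$1+(2k+1)\cdot260K\cdot\lceil128\Lambda^2(K+1)\rceil\cdot2^K=O(\Lambda^2k^32^k).$$

The bounds on $\Lambda$ in Lemma 4 complete the proof. ■

### 5) Proof of Lemma 5

For $n=0$, take $E=1-\xi^2$ and the points $-2,0,2$.

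Suppose that a system of order $n\le k-2$ is given. Let $b_j>0$ be the slope of $\ell_j$, and let $b$ be the slope of $\ell$. Put $r=k-n$. For small $g>0$, define $c=g^{-r-1/2}$ and

$$\tilde f_j(G)=f_j(G)+d_jG^r,\qquad d_j=g^{-r}\Big(\frac{2b_j}{c}-f_j(g)\Big).$$

Then $\tilde f_j(g)=2b_j/c$. Since $f_j(g)=O(g^{r+1})$, we have $d_j=2b_jg^{1/2}+O(g)$. So $d_j$ is positive for small $g$ and tends to zero with $g$.

Let $\tilde{\mathbf v}$ and $\tilde E$ be the solution and output of the given system with $\tilde f_j$ in place of $f_j$. For small $g$, we have $\tilde f_j(1)<\delta$ and $g+\sum_jG_j<\delta$. By continuity, $\tilde E$ still has the required signs at the given points $\xi_0<\dots<\xi_M$, where $M=2^{n+1}$.

Define $\sigma$ by $2(2\sigma-b)=\omega(g)c$. Since $\sigma\to\infty$ as $g\to0$, we may assume that $\sigma>\xi_M$. The new system is defined as follows:

- the old channels keep their gains, and use the polynomials $\tilde f_j$ and the functions $\ell_j(\xi+\sigma)$;
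- the new channel has gain $g$, polynomial $0$ and function $c\xi$;
- the function $\ell$ is replaced by $\ell(\sigma)-\sigma^2-(2\sigma-b)\xi$.

This is a folding system of order $n+1$. Its new channel has $v_{n+1}=c\xi^+$. For an old channel,

$$\ell_j(\xi+\sigma)-\tilde f_j(g)\,c\,\xi^+=\ell_j(\xi+\sigma-2\xi^+)=\ell_j(\sigma-|\xi|).$$

Hence $v_j(\xi)=\tilde v_j(\sigma-|\xi|)$ for $j\le n$. The remaining terms of the new output sum to

$$(2\sigma-b)(2\xi^+-\xi)+\ell(\sigma)-\sigma^2-\xi^2=\ell(\sigma-|\xi|)-(\sigma-|\xi|)^2.$$

The new output is therefore $\tilde E(\sigma-|\xi|)$. The points $\pm(\sigma-\xi_l)$ give two consecutive copies of the sign pattern. Deleting one of the two adjacent minus signs leaves $2M+1$ alternating signs. ■

### 6) Proof of Theorem 3

Set all $\alpha_i=1$ and use the variable $x=1/(1+t)\in(0,1)$. Then

$$y_i-\nu_i=\beta_ix-\nu_i,\qquad t^{-1/2}=\psi(x):=\sqrt{\frac{x}{1-x}}.$$

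We have $\psi'>0$ and $\psi''/\psi'=(4x-1)/(2x(1-x))$. So, with $x=1/5+\epsilon\xi$ and $\xi$ bounded,

$$\psi=\tfrac12+\psi_1\epsilon\xi-\psi_2\epsilon^2\xi^2+O(\epsilon^3),\qquad\psi_1,\psi_2>0.$$

Take the system of order $k-1$ from Lemma 5, and let $b$ be the slope of its function $\ell$. Choose $X>0$ so that its $2^k+1$ points lie in $[-X,X]$. For small $\epsilon>0$, put

$$B=L(L\delta+\psi_1-\psi_2\epsilon b)>0.$$

Define the channels by the following table, with $C_{ij}=f_i(G_j)$ for $j\ne i$. Here $B_1$ is a large constant independent of $\epsilon$.

| Channel | Gain | Polynomial | $y_i-\nu_i$ |
|---|---|---|---|
| folding, $j<k$ | $G_j$ | $f_j$ | $\psi_2\epsilon^2\ell_j(\xi)+f_j(1)\,\epsilon B(\xi+2X)$ |
| hub, $k$ | $1$ | $0$ | $\epsilon B(\xi+2X)$ |
| ballast, $i>k$ | $0$ | $aG$ | $\epsilon(\delta\xi+B_1)$ |

Each entry of the last column is affine in $x$, with a positive slope $\beta_i$. Its value at $x=1/5$ is $O(\epsilon\beta_i)$. Hence $\nu_i=\beta_i/5+O(\epsilon\beta_i)$ is positive for small $\epsilon$.

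The hub row of $C$ is zero. A folding row has sum at most $\delta(1+\delta)<1/L$. A ballast row has sum at most

$$a(1+\delta)<\frac{(L+1)(L^2+1)}{L^4}<\frac1{L-1}.$$

All row sums are therefore below $\kappa\le1$. Thus (6) holds and $F$ is well defined.

For $|\xi|\le X$, the solution of (4) has

$$p_k=\epsilon B(\xi+2X)>0,\qquad p_j=\psi_2\epsilon^2v_j(\xi)\quad(j<k).$$

Each ballast channel has

$$p_i=\epsilon(\delta\xi+B_1)-ap_k-a\sum_{j<k}G_jp_j,$$

which is positive when $B_1$ is large and $\epsilon$ is small. Summing,

$$\bar p=L\epsilon(\delta\xi+B_1)-\frac{p_k}{L}+\psi_2\epsilon^2\sum_{j<k}\omega(G_j)v_j(\xi).$$

By the choice of $B$, the explicit terms linear in $\xi$ in $\bar p+\psi$ sum to $\psi_2\epsilon^2b\,\xi$. Choose

$$P_0=\tfrac12+L\epsilon B_1-\frac{2\epsilon BX}{L}-\psi_2\epsilon^2\ell(0),$$

which is positive for small $\epsilon$. Then

$$F=\psi_2\epsilon^2E(\xi)+O(\epsilon^3),\qquad|\xi|\le X.$$

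For small $\epsilon$, the function $F$ thus has the signs $-,+,\dots,+,-$ at $2^k+1$ increasing values of $x$.

Now make all zero gains, and all zero coefficients of $G,\dots,G^k$, slightly positive. The signs and condition (6) persist. The hub and ballast channels remain on for $|\xi|\le X$. By Lemma 2, the resulting matrix comes from a $k$-span link.

The sign changes give $2^k$ zeros of $F$. The last sign is negative and $F\to+\infty$ as $x\to1$, which gives one more zero. By Lemma 1 there are at least $2^k+1$ NE. ■

### 7) Proof of Theorem 4

We use the preceding game and regard $F$ as a function of $x$. The parameter $\delta$ is chosen small first. Then $\epsilon$, and finally all perturbations, are chosen sufficiently small.

*Step 1: Nondegeneracy.* For each set $S$ and each $i\notin S$, consider the affine function

$$\beta_ix-\nu_i-C_{i,S}(I+C_S)^{-1}(\boldsymbol\beta_Sx-\boldsymbol\nu_S).$$

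After an arbitrarily small change of $\boldsymbol\nu$, none of these functions vanishes identically. Then, for all but finitely many $x$, every channel that is off has a strictly negative bracket in (4). Near such an $x$ the support is constant, and $F$ is $\psi$ plus an affine function. The derivative of such a function has at most two zeros.

So only finitely many $x$ are exceptional points or critical points of $F$. We change $P_0$ slightly, keeping $C$ fixed by Lemma 2, so that none of them is a zero of $F$. Each of the $2^{k-1}$ sign changes from $-$ to $+$ then contains an NE with $F'(x)>0$. Fix one such NE. Its support $S$ contains the hub and all ballast channels.

*Step 2: Linearization.* Near this NE, $\mathrm{BR}_i=0$ for $i\notin S$. For $i\in S$,

$$\mathrm{BR}_i+\nu_i+(C\mathbf p)_i=\beta_i\,\psi^{-1}\Big(P_0-\sum_{j\ne i}p_j-\mathrm{BR}_i\Big).$$

Put $u_i=\beta_i/\psi'(x)$. The Jacobian of r-PUA is block triangular, with diagonal blocks $(1-\mu)I$ and $I-\mu A$. Here $A$ is indexed by $S$, with

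$$A_{ii}=1,\qquad A_{ij}=\frac{u_i+C_{ij}}{1+u_i}\quad(j\ne i).$$

By the rank-one determinant formula,

$$\det A\,\prod_{i\in S}(1+u_i)=\det(I+C_S+\mathbf u\mathbf 1^T)=\det(I+C_S)\,\frac{F'(x)}{\psi'(x)}.$$

Diagonal dominance gives $\det(I+C_S)>0$. Hence $\det A>0$.

*Step 3: Eigenvalues.* As the parameters become small in the stated order, $u_k\to L$ and all other $u_i\to0$. Also $C_{ik}\to a$ for ballast channels $i$, and all other entries of $C$ tend to zero. Hence $A$ approaches a matrix $A_0$ with unit diagonal and the following off-diagonal entries:

- $L/(L+1)$ throughout the hub row;
- $a$ in the hub column of each ballast row;
- $0$ elsewhere.

The matrix $A_0-I$ has rank two. Its nonzero eigenvalues are $\pm\sqrt{L\cdot a\cdot L/(L+1)}=\pm1$. So $A_0$ has simple eigenvalues $0$ and $2$, and all its other eigenvalues equal $1$.

There are finitely many possible sets $S$. We may therefore assume that exactly one eigenvalue of $A$ lies within $1/4$ of $0$, and that all the others lie within $1/4$ of $1$ or $2$. The first eigenvalue is real. The product of the others is positive, so $\det A>0$ forces the first to be positive as well.

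It follows that $|1-\mu\zeta|<1$ for every eigenvalue $\zeta$ of $A$ and every $0<\mu\le1/2$. The Jacobian has spectral radius below one, and the NE is locally exponentially stable. ■

## REFERENCES

[1] Y. Pan and L. Pavel, "A Nash game approach for OSNR optimization with capacity constraint in optical links," *IEEE Trans. Commun.*, 2008, doi:10.1109/TCOMM.2008.060641.

[2] L. Pavel, "A noncooperative game approach to OSNR optimization in optical networks," *IEEE Trans. Automatic Control*, vol. 51, no. 5, pp. 848–852, 2006.

[3] Q. Zhu and L. Pavel, "Enabling differentiated services using generalized power control model in optical networks," arXiv:1103.2490.

[4] Y. Pan and L. Pavel, "Global convergence of an iterative gradient algorithm for the Nash equilibrium in an extended OSNR game," in *Proc. IEEE INFOCOM*, 2007.

[5] Y. Pan and L. Pavel, "Games with coupled propagated constraints in optical networks with multi-link topologies," *Automatica*, vol. 45, 2009.

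[6] Y. Pan, T. Alpcan, and L. Pavel, "A system performance approach to OSNR optimization in optical networks," *IEEE Trans. Commun.*, vol. 58, no. 4, 2010.

[7] L. Pavel, *Game Theory for Control of Optical Networks*. Birkhäuser, 2012.

[8] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[9] B. von Stengel, "Rank-1 games with exponentially many Nash equilibria," arXiv:1211.2405, 2012.

[10] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[12] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[13] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.
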